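\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\st}{\text{ subject to }}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Measurement Count for Atomic Norm Recovery of Analog Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
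\maketitle

\begin{abstract}
Bodmann, Flinth and Kutyniok showed that atomic norm minimization recovers a finite combination of reproducing kernels if the measurements admit a dual certificate. We strengthen this theorem in two ways. For general kernels and measurements, we weaken its hypothesis to one that is necessary and sufficient. For spaces of Fock type, observed through Taylor coefficients, we replace the hypothesis by a count of measurements that is sharp in both its first and its second term. In the Bargmann space, recovery of all $\Delta$-separated signals in a disc of radius $R$ takes $R^2+(2\pi+o(1))R/\Delta$ coefficients as $\Delta$ and $R/\Delta$ grow. The number of spikes and their complex amplitudes are arbitrary, and recovery is stable and robust. The certificate comes from a Pick matrix, and the constant $2\pi$ from Hilbert's inequality. As an application, we determine how many Hermite coefficients are needed in Gaussian window radar.
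\end{abstract}

\section{Introduction}

Many signals consist of a few copies of a known waveform, placed at positions that lie on no grid. Bodmann, Flinth and Kutyniok \cite{BFK} model them as finite sums $f=\sum_j a_jK_{x_j}$ of normalized kernel functions in a reproducing kernel Hilbert space. Their main theorem \cite[Theorem 1]{BFK} guarantees recovery by atomic norm minimization if the closed span of the measurement vectors contains a \emph{dual certificate}, that is, a function $\psi$ with
\begin{equation}\label{eq:cert}
\psi(x_j)=a_j/|a_j| \text{ for all } j,\qquad |\psi(x)|<1 \text{ for all other } x .
\end{equation}
The theorem does not say whether this condition is needed, or how many measurements make it true.

The radar model of \cite{BFK} illustrates the second question. Its kernel functions are $K_w(z)=e^{z\bar w-(|z|^2+|w|^2)/2}$, and one observes the first $N$ coefficients in the monomial basis. If $|w|=R$, the squared moduli of the coefficients of $K_w$ form a Poisson distribution with mean and variance $R^2$. Truncated kernels are therefore accurate only if $N-R^2$ is a large multiple of $R$. We will see that for widely separated spikes, exact recovery begins much earlier, when about half of the energy of such a kernel is still unobserved.

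\subsection{Desiderata for a Recovery Guarantee}

We ask four things of a guarantee.
\begin{itemize}
\item[(G1)] \emph{Geometric hypotheses.} They should involve only the region containing the spikes, their separation, and the number of measurements.
\item[(G2)] \emph{Uniformity.} The number of spikes and their phases should be arbitrary.
\item[(G3)] \emph{Sharpness.} A converse should hold with the same constants.
\item[(G4)] \emph{Stability.} The error should be linear in the noise and in the non-sparse part of the signal.
\end{itemize}

\subsection{Related Work}

The use of certificates for measures goes back to de Castro and Gamboa \cite{DG} and to Cand\`es and Fernandez-Granda \cite{CFG}. For Fourier coefficients on the torus up to frequency $f_c$, separation $2/f_c$ suffices when $f_c$ is large \cite{CFG}. Fernandez-Granda \cite{FG} lowered this to $1.26/f_c$, while Ferreira Da Costa and Dai \cite{FDD} found failures at separations asymptotic to $1/f_c$. These bounds meet (G1) and (G2), but not (G3). Support stability is analyzed in \cite{DP}, and a resolution limit for the stable recovery of two spikes is computed in \cite{FDC}.

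For general kernels, Poon, Keriven and Peyr\'e \cite{PKP} give sufficient conditions in terms of separation and a number of random measurements. Flinth \cite{Fl} relaxes \eqref{eq:cert} and concludes approximate recovery. Radar with a random probing signal is treated in \cite{HMS}.

The closest result is \cite[Theorem 5]{BFK} with the remark following it. There, recovery of separated spikes in the Bargmann space is asserted for an unspecified, sufficiently large $N$. The suggested proof truncates the kernels, and its details are deferred to a thesis which we have not consulted. We know of no earlier sharp bound for this problem. The leading term $R^2$ is what one expects from time-frequency localization \cite{Dau} and from the theory of weighted polynomials \cite{ST}. The difficulty lies in the second term.

Sharp inequalities of Hilbert and large sieve type have been used in super-resolution by Moitra \cite{Moi} and by Aubel and B\"olcskei \cite{AB}, to bound condition numbers of Vandermonde matrices. We apply such an inequality to a boundary Nevanlinna--Pick problem. The role of Pick matrices and Stein equations in these problems is classical \cite{BGR,Sar}. So is the device of squaring an $\ell^2$-bounded family of interpolants to get an $\ell^1$-bounded one \cite[Chapter VII]{Gar}.

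\subsection{Our Contribution}

Theorem~\ref{th:iff} replaces the hypotheses of \cite[Theorem 1]{BFK} by a necessary and sufficient condition, in the same generality. Its proof is a duality argument.

The main result is Theorem~\ref{th:main}. It concerns a class of spaces that contains the Bargmann space. Let $N_*(R,\Delta)$ be the least number of initial Taylor coefficients from which all $\Delta$-separated signals in the disc $|w|\le R$ are recovered. For every $\varepsilon>0$, all $\Delta\ge\Delta_0(\varepsilon)$ and all $R\ge\Delta/2$, we prove
\begin{equation}\label{eq:law}
A(R)+\lfloor L\rfloor\ \le\ N_*(R,\Delta)\ \le\ \lceil A(R)+(1+\varepsilon)L\rceil,
\qquad L=\frac{\pi}{\arcsin(\Delta/2R)} .
\end{equation}
Here $A(R)$ is a weighted area of the disc, equal to $R^2$ in the Bargmann space, and $\lfloor L\rfloor$ is the number of $\Delta$-separated points that fit on the boundary circle. Thus, beyond the area term, recovery costs one measurement for each spike that fits on the boundary. This gives (G1)--(G3), and Theorem~\ref{th:stab} adds (G4).

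The bounds match asymptotically in $\Delta$, and we do not compute $\Delta_0$. The lower bound concerns this convex program and these measurements, not all recovery methods.

\subsection{Outline}

Section~\ref{sec:spaces} fixes the setting and proves three facts on weighted analytic functions. Section~\ref{sec:rec} contains the recovery theorems and the construction of the certificate. Section~\ref{sec:appl} treats radar.

\section{Atomic Norms and Spaces of Fock Type}\label{sec:spaces}

\subsection{Atomic Norms Revisited}

Let $\calX$ be an infinite, second countable, locally compact metric space. Let $\calH\subset\calC_0(\calX)$ be a separable Hilbert space with $\psi(x)=\langle\psi,K_x\rangle$ and $\norm{K_x}=1$. Then $\norm\psi_\infty\le\norm\psi$, so the inclusion in $\calC_0(\calX)$ is equivalent to the density assumption in \cite[Lemma 1]{BFK}. For a finite complex measure $\mu$, put $K*\mu=\int K_x\,d\mu(x)$, so that $\langle K*\mu,\psi\rangle=\int\bar\psi\,d\mu$. The \emph{atomic norm} is
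\[
\norm f_\calA=\inf\{\norm\mu_{TV}:K*\mu=f\}.
\]
A finite infimum is attained \cite[Lemma 1]{BFK}, and the minimizers are the \emph{atomic decompositions} of $f$.

A measurement is a bounded operator $M$ from $\calH$ to a Hilbert space. We write $V=(\ker M)^\perp$ for the closed span of the measurement vectors, and study
\begin{equation}
\min\norm g_\calA\st Mg=Mf. \tag{$\calP_\calA$}
\end{equation}

\begin{definition}
Let $f=K*\mu_0$. We say that $M$ \emph{recovers} $\mu_0$ if $f$ is the only solution of $(\calP_\calA)$ and $\mu_0$ is the only atomic decomposition of $f$.
\end{definition}

Equivalently, $\mu_0$ is the only minimizer of $\norm\mu_{TV}$ among the measures with $\int\bar\psi\,d\mu=\int\bar\psi\,d\mu_0$ for all $\psi\in V$. We call these measures \emph{feasible}.

\subsection{Spaces of Fock Type}

Let $\Theta(t)=\sum_{n\ge0}\theta_nt^n$ be entire with all $\theta_n>0$, and put $Q(z)=\frac12\log\Theta(|z|^2)$. Let $\calH$ be the space on $\calX=\C$ with orthonormal basis and kernel
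\[
M_n(z)=\sqrt{\theta_n}\,z^ne^{-Q(z)},\qquad K_w(z)=\Theta(z\bar w)e^{-Q(z)-Q(w)} .
\]
Each $M_n$ vanishes at infinity, so $\calH\subset\calC_0(\C)$. The \emph{first $N$ coefficients} of $f$ are $Mf=(\langle f,M_n\rangle)_{0\le n<N}$. For this measurement, $V$ is
\[
V_N=\{pe^{-Q}: p\text{ a polynomial},\ \deg p<N\}.
\]

\begin{definition}
The space $\calH$ is of \emph{Fock type} if the Laplacian of $Q$ satisfies $2\kappa\le\nabla^2Q\le2/\kappa$ on $\C$ for some $\kappa>0$. Its \emph{area function} is
\[
A(r)=rQ'(r)=\frac1{2\pi}\int_{|z|\le r}\nabla^2Q .
\]
\end{definition}

\begin{example}
The Bargmann space has $\theta_n=1/n!$, $Q=|z|^2/2$ and $A(r)=r^2$. Every sequence for which $n!\,\theta_n$ lies between two positive constants also gives a space of Fock type. Indeed, $\frac12r^2\nabla^2Q(r)$ is the variance of the distribution $\theta_nr^{2n}/\Theta(r^2)$. Changing all probabilities by bounded factors changes the variance by a bounded factor.
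\end{example}

For the rest of this section, $\calH$ is of Fock type, and $c,C$ are positive constants that depend only on $\calH$ and may change from line to line. We write $|F|_Q=|F|e^{-Q}$, and $B_r(w)$ for a closed disc. For $r,t>0$ define
\[
D(r,t)=Q(r)-Q(t)-A(t)\log\frac rt=\int_t^r\frac{A(u)-A(t)}u\,du .
\]
In the Bargmann space this is $D_0(r,t)=\frac12(r^2-t^2)-t^2\log(r/t)$. From $A'(u)=u\nabla^2Q(u)$ and $\log x\le x-1$ we get
\begin{equation}\label{eq:D}
\kappa r^2\le A(r)\le r^2/\kappa,\qquad \tfrac\kappa2(r-t)^2\le\kappa D_0(r,t)\le D(r,t)\le D_0(r,t)/\kappa .
\end{equation}

Put $\ell_w(z)=Q(w)+A(|w|)(z-w)/w$ for $w\ne0$, and $\ell_0=Q(0)$. Then $\re\ell_w$ is the first order Taylor polynomial of $Q$ at $w$. The \emph{jet} $\calJ_wF\in\C^2$ of an analytic function $F$ consists of the value and the derivative of $Fe^{-\ell_w}$ at $w$.

\begin{lemma}\label{lem:jet}
Let $F$ be analytic near $B_1(w)$ with $|F|_Q\le\eta$ on $B_1(w)$. Then $|\calJ_wF|\le C\eta$. If $\calJ_wF=0$, then $|F|_Q(z)\le C\eta|z-w|^2$ on $B_1(w)$.
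\end{lemma}
\begin{proof}
The Hessian of $Q$ has the eigenvalues $A(r)/r^2$ and $\nabla^2Q-A(r)/r^2$, which are bounded. Hence $|Q-\re\ell_w|\le C$ on $B_1(w)$. Apply Cauchy's estimate and the Schwarz lemma to $Fe^{-\ell_w}$.
\end{proof}

Spikes far from the boundary of the disc will be handled by the following peak functions.

\begin{lemma}\label{lem:peak}
For each $w\in\C$ there is an entire function $g_w$ with $\calJ_wg_w=(1,0)$ and $|g_w|_Q(z)\le e^{-c|z-w|^2}$ on $\C$.
\end{lemma}
\begin{proof}
It suffices to obtain the bound and $g_w(w)=e^{Q(w)}$. Then $|g_w|_Q$ is maximal at $w$, so the second entry of the jet vanishes.

Let $t=|w|$ and suppose $\kappa t^2\ge2$. Choose $b\in[\kappa/2,\kappa]$ such that $m=A(t)-bt^2$ is an integer. By \eqref{eq:D}, $m\ge0$. For $g_w(z)=e^{Q(w)}(z/w)^me^{b(z\bar w-t^2)}$ we have
\[
\log|g_w|_Q(z)=-D(|z|,t)+bD_0(|z|,t)-\tfrac b2|z-w|^2\le-\tfrac\kappa4|z-w|^2 .
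\]

If $\kappa t^2\le2$, take $g_w=e^QK_w$. Uniformly in these $w$, Taylor expansion gives
\[
-\log|K_w(z)|=\tfrac14\nabla^2Q(w)|z-w|^2+O(|z-w|^3),
\]
which proves the bound near $w$. For large $|z|$ it follows from $\log|\Theta(z\bar w)|\le2Q(\sqrt{|zw|})\le C(1+|z|)$ and $Q(z)\ge Q(0)+\kappa|z|^2/2$. The remaining pairs $(z,w)$ lie in a compact set that avoids the diagonal. On it $|K_w(z)|<1$, because testing against $M_0$ and $M_1$ shows that $K_z$ and $K_w$ are not proportional.
\end{proof}

To turn analytic functions into polynomials we use de la Vall\'ee Poussin means, a standard tool for radial weights \cite{Lus}.

\begin{lemma}\label{lem:split}
Let $\rho\ge1$. Let $F=\sum F_nz^n$ be analytic near the annulus $\rho\le|z|\le\rho+1$, with $|F|_Q\le\eta$ on it. There is a splitting $F=F_++F_-$, linear in $F$, in which both parts contain only powers that occur in $F$, and:
\begin{itemize}
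\item[(i)] $F_+$ contains only powers $n\ge A(\rho)$, and $|F_+|_Q\le C\eta$ for $|z|\le\rho$;
\item[(ii)] $F_-$ contains only powers $n\le A(\rho)+\rho$, and $|F_-|_Q\le C\eta$ for $|z|\ge\rho$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $m=\lceil A(\rho)\rceil$ and $q=\lceil\rho\rceil$. Define $F_-=F-F_+$, where
\[
F_+(z)=\frac1q\sum_{l=m}^{m+q-1}\sum_{n\ge l}F_nz^n
=\frac1{2\pi iq}\oint_{|\zeta|=\rho+1}\Big(\frac z\zeta\Big)^m\,\frac{\zeta\,(1-(z/\zeta)^q)}{(\zeta-z)^2}F(\zeta)\,d\zeta .
\]
The powers in $F_-$ are at most $m+q-2\le A(\rho)+\rho$. For $|z|=\rho$ we have $\oint|\zeta-z|^{-2}|d\zeta|\le2\pi$. Hence $|F_+|_Q\le4\eta e^{D(\rho+1,\rho)}\le C\eta$ on this circle, and also $|F_-|_Q\le C\eta$ there.

Now apply the maximum principle to $F_+/z^m$ inside the circle and to $F_-/z^{m+q-2}$ outside it. With $r=|z|$, this gives $|F_+|_Q\le C\eta e^{-D(r,\rho)}$ for $r\le\rho$, and
\[
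|F_-|_Q\le C\eta(r/\rho)^\rho e^{-D(r,\rho)}\le C\eta\,e^{(r-\rho)-\kappa(r-\rho)^2/2}\le C\eta\qquad(r\ge\rho).\qedhere
\]
\end{proof}

\section{Exact Recovery by Atomic Norm Minimization}\label{sec:rec}

\subsection{A Necessary and Sufficient Condition}

In this subsection, $\calX$, $\calH$ and $M$ are general. The proof of necessity uses the envelope argument of Choquet theory \cite{Ph}, after lifting measures to $\calX\times\T$ as in \cite{Fl}. Here $\T$ is the unit circle.

\begin{theorem}\label{th:iff}
Let $\mu_0=\sum_{j=1}^sa_j\delta_{x_j}$ with distinct $x_j$ and $a_j\ne0$, and put $\omega_j=a_j/|a_j|$. Fix any $h\in\calC_0(\calX)$ with $h\ge0$ and $\max h=1$ whose zeros are exactly the $x_j$. Then $M$ recovers $\mu_0$ if and only if both of the following hold.
\begin{itemize}
\item[(i)] The vectors $\omega_jMK_{x_j}$ are linearly independent over $\R$.
\item[(ii)] For every $\delta>0$ there are $\psi\in V$ and $\lambda\ge1$ with
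\[
|\psi|+h\le\lambda\ \text{ on }\calX,\qquad \re(\bar\omega_j\psi(x_j))\ge\lambda-\delta\ \text{ for all }j .
\]
\end{itemize}
Condition (ii) holds whenever $V$ contains a certificate \eqref{eq:cert}.
\end{theorem}
\begin{proof}
Assume (i) and (ii), and let $\mu$ be feasible with $\norm\mu_{TV}\le\norm a_1$. Then
\[
(\lambda-\delta)\norm a_1\le\re\int\bar\psi\,d\mu_0=\re\int\bar\psi\,d\mu\le\lambda\norm a_1-\int h\,d|\mu| .
\]
Letting $\delta\to0$ gives $\mu=\sum a_j'\delta_{x_j}$. Moreover $\psi(x_j)/\lambda\to\omega_j$, so feasibility gives $\sum\bar\omega_ja_j'=\norm a_1\ge\norm{a'}_1$. Hence each $a_j'$ is a real multiple of $\omega_j$, and (i) forces $a'=a$.

Conversely, let $M$ recover $\mu_0$. Suppose $\sum t_j\omega_jMK_{x_j}=0$ for a nonzero real vector $t$. We may assume $\sum t_j\le0$. For small $\delta>0$, the measure $\mu_0+\delta\sum t_j\omega_j\delta_{x_j}$ is then feasible with norm at most $\norm a_1$, a contradiction. This proves (i).

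For (ii), consider the compact space $(\calX\cup\{\infty\})\times\T$ with the measure $\pi_0=\sum|a_j|\delta_{(x_j,\omega_j)}$. Let $\mathcal L$ be the real space of functions $l(x,u)=\lambda-\re(u\overline{\psi(x)})$, where $\lambda\in\R$ and $\psi\in V$. On continuous real functions $g$, the functional
\[
q(g)=\inf\Big\{\int l\,d\pi_0: l\in\mathcal L,\ l\ge g\Big\}
\]
is finite and sublinear. By the Hahn--Banach theorem there is a linear functional $\pi\le q$ with $\pi(h)=q(h)$. It is a positive measure, since $g\le0$ implies $q(g)\le0$. It agrees with $\pi_0$ on $\mathcal L$, since $q(\pm l)=\pm\int l\,d\pi_0$.

Thus $\pi$ has mass $\norm a_1$, and $\mu(E)=\int_{E\times\T}u\,d\pi$ is a feasible measure on $\calX$ of norm at most $\norm a_1$. So $\mu=\mu_0$, and $\pi(\{x_j\}\times\T)\ge|a_j|$. This accounts for all the mass of $\pi$, whence $q(h)=\pi(h)=0$. Choose $l\ge h$ with $\int l\,d\pi_0\le\delta\min_j|a_j|$. Then $|\psi|+h\le\lambda$ and $0\le l(x_j,\omega_j)\le\delta$, which is (ii).

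Finally, let $\psi_0\in V$ satisfy \eqref{eq:cert}. Choose $t\ge1$ with $t(1-|\psi_0|)\ge h$ on the compact set $\{h\ge\delta\}$. Then $\psi=t\psi_0$ and $\lambda=t+\delta$ satisfy (ii).
\end{proof}

\begin{remark}
In \cite[Theorem 1]{BFK}, independence is assumed for the $K_{x_j}$. It has to be imposed on the $MK_{x_j}$. If $V$ is spanned by a single certificate for two spikes, all amplitudes with the same phases and the same $\ell^1$-norm give minimizers.
\end{remark}

Condition (ii) is strictly weaker than \eqref{eq:cert}, even for one spike.

\begin{example}
Take the first $N\ge2$ coefficients in the Bargmann space, and let $\mu_0=\delta_w$ with $w=\sqrt{N-1}$. The modulus of $M_{N-1}$ is maximal exactly on the circle $|z|=w$. So a feasible measure of norm at most $1$ equals $(z/w)^{N-1}\pi$, with $\pi$ a probability measure on this circle. Testing against $M_{N-2}$ gives $\int z\,d\pi=w$. Hence $\pi=\delta_w$, and $\mu_0$ is recovered.

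Now let $\psi=pe^{-Q}\in V_N$ satisfy $\psi(w)=1=\norm\psi_\infty$. Then $p'(w)=wp(w)$. The function $p/z^{N-1}$ is analytic on $|z|\ge w$, including $\infty$. It has maximal modulus at $w$, where its derivative vanishes. By Hopf's lemma it is constant. So $|\psi|=1$ on the whole circle, and no certificate \eqref{eq:cert} exists.
\end{example}

\subsection{Certificates from a Pick Matrix}

We use the following inequality of Montgomery and Vaughan \cite[Theorem 1]{MV}. If the real numbers $x_j$ have mutual distances at least $\delta$ modulo $1$, then for all complex $v_j$,
\begin{equation}\label{eq:MV}
\Big|\sum_{j\ne k}\frac{v_j\bar v_k}{\sin\pi(x_j-x_k)}\Big|\le\delta^{-1}\sum_j|v_j|^2 .
\end{equation}
The next lemma combines it with Cohen's dilation trick (see \cite{Mon}). Norms of vectors in $\C^m$ are Euclidean unless stated otherwise, $e_k$ is a standard basis vector, and $\one=\sum_ke_k$.

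\begin{lemma}\label{lem:hilbert}
Let $\Lambda\ge1$, and let $u_1,\dots,u_m\in\T$ have angular distances at least $2\pi/\Lambda$. The Hermitian matrix with $H_{jj}=0$ and $H_{jk}=(1-u_j/u_k)^{-1}$ for $j\ne k$ satisfies $-\frac{\Lambda-1}2I\preceq H\preceq\frac\Lambda2I$.
\end{lemma}
\begin{proof}
Since $(1-e^{2\pi ix})^{-1}=\frac i2e^{-\pi ix}/\sin\pi x$, inequality \eqref{eq:MV} gives $\norm H\le\Lambda/2$. Apply this bound to the set of all $q$-th roots of the $u_j$, which is $2\pi/(q\Lambda)$-separated. Given $v\in\C^m$, use the vector with entry $v_j\zeta^{q-1}$ at each root $\zeta$ of $u_j$. We have
\[
\sum_{t^q=u}\frac{t^{1-q}}{1-t}=\frac q{1-u}\quad(u\ne1),\qquad
\sum_{t^q=1,\ t\ne1}\frac{t^{1-q}}{1-t}=-\frac{q-1}2 .
\]
The bound therefore gives $q^2v^*Hv-\frac12q(q-1)\norm v^2\ge-\frac12q^2\Lambda\norm v^2$. Divide by $q^2$ and let $q\to\infty$.
\end{proof}

We now solve a boundary interpolation problem with values in the unit ball of $\C^m$. It is essential that no bound depends on $m$.

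\begin{lemma}\label{lem:pick}
Let $U=\diag(u_j)$ and $P=H+\diag(\gamma_j)$, with $H$ as above and $\gamma_j$ real. Suppose $b_0I\preceq P\preceq b_1I$, where $b_0>0$ and $b_1\ge1$. For $|\lambda|\le1+1/(5b_1)$, the matrix $Z(\lambda)=P^{-1}+I-\lambda U$ is invertible with $\norm{Z(\lambda)^{-1}}\le2b_1$. The vector
\[
S(\lambda)=P^{-1}Z(\lambda)^{-1}\one
\]
satisfies $\norm{S(\lambda)}^2\le2$ and $S(\bar u_k)=e_k$. At all other points of $\T$,
\begin{equation}\label{eq:margin}
1-\norm{S(\lambda)}^2\ge\Big(1+b_0^{-2}\sum_j|1-\lambda u_j|^{-2}\Big)^{-1}.
\end{equation}
\end{lemma}
\begin{proof}
The claim on $Z$ follows from $\re v^*Zv\ge(b_1^{-1}+1-|\lambda|)\norm v^2$. Hence $S$ is the unique solution of
\begin{equation}\label{eq:S}
S+(I-\lambda U)PS=\one .
\end{equation}
For $\lambda=\bar u_k$, the vector $e_k$ solves this system.

Comparing entries gives the Stein equation $\hat P:=UPU^*=P+I-\one\one^*$. Put $\sigma=\one^*S$, $v=\hat P^{-1}\one$ and $q=\one^*v>0$. Since $UP=\hat PU$, equation \eqref{eq:S} becomes
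\begin{equation}\label{eq:S2}
S-(1-\sigma)v=\lambda US .
\end{equation}
Evaluate the quadratic form of $\hat P$ on both sides. The right side gives $|\lambda|^2S^*PS$. The left side gives
\[
S^*PS+\norm S^2-|\sigma|^2-2\re\big((1-\sigma)\bar\sigma\big)+q|1-\sigma|^2 .
\]
Therefore
\begin{equation}\label{eq:energy}
1-\norm S^2=(1-|\lambda|^2)S^*PS+(1+q)|1-\sigma|^2 .
\end{equation}
As $(|\lambda|^2-1)b_1\le\frac12$, this yields $\norm S^2\le2$.

The Sherman--Morrison formula gives $(P+I)^{-1}=\hat P^{-1}-vv^*/(1+q)$. The matrices $\hat P^{-1}$ and $P^{-1}$ have the same diagonal, so
\[
\frac{|v_j|^2}{1+q}=\big(P^{-1}-(P+I)^{-1}\big)_{jj}\le b_0^{-2}.
\]
By \eqref{eq:S2}, $S_j=(1-\sigma)v_j/(1-\lambda u_j)$. For $|\lambda|=1$, identity \eqref{eq:energy} now gives
\[
\norm S^2\le(1-\norm S^2)\,b_0^{-2}\sum_j|1-\lambda u_j|^{-2},
\]
which is \eqref{eq:margin}.
\end{proof}

For the rest of this subsection, $\calH$ is of Fock type and $0<\varepsilon\le1$. The points $w_1,\dots,w_s\in B_R(0)$ have mutual distances at least $\Delta$, where $R\ge\Delta/2$. With $L$ as in \eqref{eq:law}, we assume
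\begin{equation}\label{eq:N}
N\ge A(R)+(1+\varepsilon)L .
\end{equation}
The constants $c,C$ may now depend on $\calH$ and $\varepsilon$, but on nothing else. We take $\Delta$ larger than such a constant whenever needed. Note that
\[
L\ge2,\qquad 4R/\Delta\le L\le2\pi R/\Delta .
\]
Put $Y=\sqrt\Delta$, $r_j=|w_j|$ and $d(z)=\min\{1,\min_j|z-w_j|\}$, and let
\[
\Omega=\{z:|z|\ge R-3Y\},\qquad J=\{j:r_j>R-2Y\}.
\]
For $j\in J$ define
\[
n_j=\lceil A(r_j)+(1+\varepsilon)L\rceil-1<N,\qquad 2\gamma_j=n_j-A(r_j).
\]
Then $(1+\varepsilon)L-1\le2\gamma_j\le(1+\varepsilon)L$, and in particular $L/4\le\gamma_j\le L$.

The next lemma treats the spikes near the boundary. Its last assertion bounds a sum of absolute values, and so covers all choices of phases at once.

\begin{lemma}\label{lem:edge}
There is a vector function $\varphi=(\varphi_j)_{j\in J}$, analytic near $\Omega$, such that $\varphi$ and the functions
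\[
E_j(z)=e^{Q(w_j)}(z/w_j)^{n_j}\varphi_j(z)^2
\]
have the following properties on $\Omega$.
\begin{itemize}
\item[(i)] $\norm\varphi\le2$ and $\norm{\varphi'}\le C/\Delta$.
\item[(ii)] $\varphi(w_k)=e_k$ and $\varphi_k'(w_k)=-\gamma_k/w_k$ for $k\in J$.
\item[(iii)] $|E_j|_Q(z)\le C|\varphi_j(z)|^2e^{-c(|z|-r_j)^2}$.
\item[(iv)] $\sum_{j\in J}|E_j|_Q\le1-c\Delta^{-2}d^2$.
\end{itemize}
\end{lemma}
\begin{proof}
We may assume $J\ne\emptyset$. Put $\eta=\Delta^{-1/2}$, so that $Y/R\le2\pi\eta/L$.

\emph{Step 1: projection to the circle.} Let $u_j=w_j/r_j$ for $j\in J$. The angle $\vartheta$ between two of these points satisfies $\Delta^2\le4Y^2+4R^2\sin^2(\vartheta/2)$, so
\[
\vartheta\ge2\arcsin\Big(\sqrt{1-4/\Delta}\;\frac\Delta{2R}\Big)\ge\frac{2\pi}{(1+\varepsilon/2)L}.
\]
The last inequality holds for large $\Delta$ uniformly in $R$, because $\arcsin(x)/x$ extends to a positive continuous function on $[0,1]$. Lemma~\ref{lem:hilbert} with $\Lambda=(1+\varepsilon/2)L$ shows that $P=H+\diag(\gamma_j)$ satisfies
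\[
\tfrac14\varepsilon L\,I\preceq P\preceq2L\,I .
\]
This is the step that fixes the constant in \eqref{eq:N}. Lemma~\ref{lem:pick} provides $Z(\lambda)$ and $S(\lambda)$ for $|\lambda|\le1+1/(10L)$.

\emph{Step 2: return to the true nodes.} Let $W=\diag(w_j/R)$. Let $\tilde P$ have diagonal entries $\gamma_j$ and off-diagonal entries $(1-w_j/w_k)^{-1}$. Then $\norm{W-U}\le C\eta/L$. Since $|u_j-u_k|\ge c/L$ for $j\ne k$, we also have
\[
|\tilde P_{jk}-P_{jk}|\le\frac{C\eta}{L|u_j-u_k|^2},\qquad\sum_{k\ne j}|u_j-u_k|^{-2}\le CL^2 .
\]
Schur's test gives $\norm{\tilde P-P}\le C\eta L$. Hence $\tilde P$ is invertible, with $\norm{\tilde P^{-1}}\le C/L$ and $\norm{\tilde P^{-1}-P^{-1}}\le C\eta/L$.

So $\tilde Z=\tilde P^{-1}+I-\lambda W$ satisfies $\norm{\tilde Z-Z}\le C\eta/L$, and $\norm{\tilde Z^{-1}}\le8L$. Define $\tilde S=\tilde P^{-1}\tilde Z^{-1}\one$. From $Z^{-1}\one=PS$ we get
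\[
\tilde S-S=\tilde P^{-1}\tilde Z^{-1}(Z-\tilde Z)PS+(\tilde P^{-1}-P^{-1})PS .
\]
As $\norm{PS}\le CL$, it follows that
\begin{equation}\label{eq:close}
\norm{\tilde S(\lambda)-S(\lambda)}\le C\eta\quad\text{and}\quad\norm{\tilde S(\lambda)}\le2\qquad\text{for }|\lambda|\le1+1/(10L).
\end{equation}

Set $\varphi(z)=\tilde S(R/z)$. It is the unique solution of
\[
\varphi_j(z)+(1-w_j/z)(\tilde P\varphi(z))_j=1\qquad(j\in J).
\]
At $z=w_k$, the vector $e_k$ solves this system. Differentiating the $k$-th equation there gives the rest of (ii).

Write $z=Re^{(y+ix)/L}$. By \eqref{eq:close}, $\varphi$ is an analytic function of $y+ix$ of norm at most $2$ on the half-plane $y>-1/20$. The set $\Omega$ lies in $y\ge-1/40$. Cauchy's estimate and $L/|z|\le C/\Delta$ give (i). With $r=|z|$, the definition of $\gamma_j$ gives
\begin{equation}\label{eq:Ej}
|E_j|_Q(z)=|\varphi_j(z)|^2(r/r_j)^{2\gamma_j}e^{-D(r,r_j)} .
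\end{equation}
Since $2\gamma_j\le r_j$, we have $(r/r_j)^{2\gamma_j}\le e^{|r-r_j|}$. Thus (iii) follows from \eqref{eq:D}.

\emph{Step 3: proof of (iv).} For $r\ge R+3Y$, the sum is at most $\frac12$ by (i) and (iii). So let $|r-R|\le3Y$, which implies $|y|\le C\eta$. Let $(x_j,y_j)$ be the coordinates of $w_j$, with $x_j$ taken modulo $2\pi L$, and define
\[
\Psi(x,y)=\sum_{j\in J}|\varphi_j|^2e^{2\gamma_j(y-y_j)/L},\qquad\Psi_0(x)=\norm{S(e^{-ix/L})}^2 .
\]
By \eqref{eq:Ej}, the sum in (iv) arises from $\Psi$ by multiplying the $j$-th term by $e^{-D(r,r_j)}\le1$.

Cauchy's estimates for the vector $\varphi$, together with $\gamma_j\le L$, bound all derivatives of $\Psi$ of order at most three by $C$ on $|y|\le1/40$. For $|y|\le C\eta$, the exponential factors are $1+O(\eta)$. Applying Cauchy's estimates to \eqref{eq:close} as well, we obtain
\begin{equation}\label{eq:Psi}
|\Psi(x,y)-\Psi_0(x)|+|\partial_x^2\Psi(x,y)-\Psi_0''(x)|\le C\eta\qquad(|y|\le C\eta).
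\end{equation}

Let $x_k$ be the node nearest to $x$, and put $x'=x-x_k$ and $y'=y-y_k$. The $x_j$ have mutual distances at least $4$. Hence the sum in \eqref{eq:margin} is at most $CL^2(1+|x'|^{-2})$, and
\[
\Psi_0(x)\le1-c\min\{1,x'^2\},\qquad\Psi_0(x_k)=1 .
\]
In particular $\Psi_0''(x_k)\le-c$. By \eqref{eq:Psi}, also $\partial_x^2\Psi(x_k,y_k)\le-c$.

By (ii), $\Psi$ has value $1$ and gradient $0$ at $(x_k,y_k)$. Indeed, the terms with $j\ne k$ vanish to second order, and $\varphi_k(z)(z/w_k)^{\gamma_k}$ has derivative $0$ at $w_k$. Taylor's formula therefore gives a constant $\delta>0$, depending only on $\calH$ and $\varepsilon$, such that for $|x'|\le\delta$,
\[
\Psi(x,y)\le1-cx'^2+Cy'^2
\]
and the $k$-th term of $\Psi$ is at least $\frac12$.

Since $|r-r_k|\ge c\Delta|y'|$ and $y'^2\le C/\Delta$, inequality \eqref{eq:D} gives
\[
1-e^{-D(r,r_k)}\ge c\min\{1,\Delta^2y'^2\}\ge c\Delta y'^2 .
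\]
So for $|x'|\le\delta$ and large $\Delta$,
\[
\sum_{j\in J}|E_j|_Q\le\Psi-\tfrac12\big(1-e^{-D(r,r_k)}\big)\le1-c(x'^2+y'^2)\le1-c\Delta^{-2}|z-w_k|^2 .
\]
For $|x'|>\delta$, the sum is at most $\Psi_0(x)+C\eta\le1-c$. This proves (iv).
\end{proof}

It remains to add the interior spikes and to pass to polynomials.

\begin{proposition}\label{prop:cert}
For all $\alpha,\beta\in\C^s$ with entries of modulus at most $1$, there is a polynomial $p$ of degree less than $N$ with
\[
\calJ_{w_k}p=(\alpha_k,\beta_k)\ \text{ for all }k,\qquad|p|_Q\le C\Delta\ \text{ on }\C .
\]
If all $|\alpha_k|=1$ and $\beta=0$, it can be chosen with $|p|_Q\le1-c\Delta^{-2}d^2$ on $\C$.
\end{proposition}
\begin{proof}
Call a number \emph{negligible} if it is at most $Ce^{-c\Delta}$, and call a function $F$ negligible on a set if $|F|_Q$ is. Multiplication by a fixed power of $\Delta$ preserves this property. Call $j$ \emph{outer} if $r_j>R-Y$, and \emph{inner} otherwise. Outer indices belong to $J$. For data $(\alpha,\beta)$ of maximum norm at most $1$, put
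\begin{align*}
E&=\sum_{j\text{ outer}}\Big(\alpha_j+\beta_j\frac{w_j}{\gamma_j}(1-\varphi_j)\Big)E_j,\\
G&=\sum_{j\text{ inner}}G_j,\qquad G_j=\big(\alpha_j+\beta_j(z-w_j)\big)g_{w_j}.
\end{align*}
Let $\hat E$ equal $E$ on $\Omega$ and $0$ elsewhere. We record three facts.
\begin{itemize}
\item[(a)] We have $\calJ_{w_k}E=(\alpha_k,\beta_k)$ for outer $k$, and $\calJ_{w_k}E=0$ for inner $k\in J$. This follows from Lemma~\ref{lem:edge}(ii) and $n_k-2\gamma_k=A(r_k)$. Also $\calJ_{w_k}G_k=(\alpha_k,\beta_k)$ for inner $k$.
\item[(b)] We have $|\hat E|_Q\le C\Delta$, and $\hat E$ is negligible for $|z|\le R-3Y/2$. This follows from Lemma~\ref{lem:edge}(i),(iii) and $|w_j/\gamma_j|\le\Delta$.
\item[(c)] We have $|G|_Q\le C$. At any $z$, the sum of $|G_j|_Q(z)$ over the inner $j$ with $|z-w_j|\ge Y/2$ is negligible. This follows from Lemma~\ref{lem:peak} and the separation.
\end{itemize}

Split $E$ by Lemma~\ref{lem:split} with $\rho=R-3Y$. As $E=O(|z|^{N-1})$ at infinity, $E_+$ is a polynomial of degree less than $N$. By (b) and the lemma, $E_+-\hat E$ is negligible on $\C$.

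Split $G$ with $\rho=R-Y/2$. Since $A(R)-A(\rho)\ge\kappa\rho Y\ge\rho$, the part $G_-$ is a polynomial of degree at most $A(R)<N$. By (c), $G$ is negligible for $|z|\ge\rho$. By the lemma, $G_--G$ is then negligible on $\C$.

Thus $p_{\alpha,\beta}=E_++G_-$ has degree less than $N$, depends linearly on the data, and
\begin{equation}\label{eq:model}
p_{\alpha,\beta}-\hat E-G\quad\text{is negligible on }\C .
\end{equation}
Up to a negligible error on $B_1(w_k)$, this polynomial equals $E$ if $k$ is outer, $E+G_k$ if $k\in J$ is inner, and $G_k$ if $k\notin J$. By (a) and Lemma~\ref{lem:jet}, the linear map $(\alpha,\beta)\mapsto(\calJ_{w_k}p_{\alpha,\beta})_k$ differs negligibly from the identity, in the operator norm of the maximum norm. So does its inverse.

Hence a negligible change of the data gives a polynomial $p$ with exactly the prescribed jets. By linearity and the bounds in (b) and (c), \eqref{eq:model} still holds for $p$, with the original $E$ and $G$. This proves the first claim.

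Now let $|\alpha_k|=1$ and $\beta=0$. Lemma~\ref{lem:edge}(iv) gives $|\hat E|_Q\le1-c\Delta^{-2}d^2$ on $\C$. We distinguish three regions.

On $B_1(w_k)$ with $k$ outer, $p-E$ is negligible and has jet $0$ at $w_k$. Lemma~\ref{lem:jet} gives $|p-E|_Q\le Ce^{-c\Delta}d^2$, and the claim follows for large $\Delta$.

On $B_{Y/2}(w_k)$ with $k$ inner, we have $|\hat E|_Q\le C/\Delta$. For $k\notin J$ this follows from (b). For $k\in J$, the disc lies in $\Omega$, and Lemma~\ref{lem:edge}(i)--(iii) gives
\[
|E|_Q(z)\le C\norm{\varphi(z)-\varphi(w_k)}^2\le CY^2/\Delta^2=C/\Delta .
\]
Thus $|p-G_k|_Q\le C/\Delta$ on this disc. Since $p-G_k$ has jet $0$ at $w_k$, Lemma~\ref{lem:jet} improves the bound to $Cd^2/\Delta$. As $|G_k|_Q\le1-cd^2$, the claim follows.

Everywhere else, $d=1$ and $p-\hat E$ is negligible, by (c) and \eqref{eq:model}. This completes the proof.
\end{proof}

\subsection{Main Recovery Result}

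We can now prove \eqref{eq:law}.

\begin{theorem}\label{th:main}
Let $\calH$ be of Fock type, let $0<\Delta\le2R$, and put $L=\pi/\arcsin(\Delta/2R)$. Consider the measures $\mu_0=\sum_ja_j\delta_{w_j}$ with $a_j\in\C$, $|w_j|\le R$ and $|w_j-w_k|\ge\Delta$ for $j\ne k$.
\begin{itemize}
\item[(i)] For each $\varepsilon\in(0,1]$ there is a number $\Delta_0$, depending only on $\calH$ and $\varepsilon$, with the following property. If $\Delta\ge\Delta_0$ and
\[
N\ge A(R)+(1+\varepsilon)L,
\]
then the first $N$ coefficients recover every such $\mu_0$.
\item[(ii)] For any $\Delta$, if
\[
N<A(R)+\lfloor L\rfloor,
\]
then some such $\mu_0$ has the same first $N$ coefficients as a measure of strictly smaller norm supported in $|z|<R$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) We may assume all $a_j\ne0$. Proposition~\ref{prop:cert} with $\alpha_j=a_j/|a_j|$ and $\beta=0$ gives a certificate $\psi=pe^{-Q}\in V_N$. The proposition also shows that functions in $V_N$ take arbitrary values at the $w_j$, so the $MK_{w_j}$ are linearly independent. Apply Theorem~\ref{th:iff}.

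(ii) Let $s=\lfloor L\rfloor\ge2$ and $\zeta=e^{2\pi i/s}$. Take $w_j=R\zeta^j$ and $a_j=\zeta^{jN}$ for $1\le j\le s$. The separation is $2R\sin(\pi/s)\ge\Delta$. For $\psi=pe^{-Q}\in V_N$ and $f=K*\mu_0$,
\[
\langle\psi,f\rangle=se^{-Q(R)}\tilde p(R),\qquad\text{where }\tilde p(z)=\frac1s\sum_j\zeta^{-jN}p(\zeta^jz).
\]
The polynomial $\tilde p$ contains only powers that are less than $N$ and congruent to $N$ modulo $s$. So it is zero or has degree at most $m=N-s<A(R)$. For $0<r<R$, the maximum principle for $\tilde p/z^m$ on $|z|\ge r$ gives
\[
|\langle\psi,f\rangle|\le s\,\tau\max_{|z|=r}|\psi(z)|,\qquad\tau=(R/r)^me^{Q(r)-Q(R)} .
\]
The function $Q(r)-m\log r$ has derivative $(A(R)-m)/R>0$ at $R$. Hence $\tau<1$ for $r$ slightly below $R$. By the Hahn--Banach and Riesz theorems, there is a measure $\mu$ on $|z|=r$ with $\norm\mu_{TV}\le\tau s<\norm{\mu_0}_{TV}$ and $\langle\psi,K*\mu\rangle=\langle\psi,f\rangle$ for all $\psi\in V_N$.
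\end{proof}

\begin{remark}
For large $\Delta$, part (i) with more coefficients shows that the signal in (ii) has $\norm f_\calA=s$. So $f$ itself fails to solve $(\calP_\calA)$, not only its decomposition. Both parts remain true if the competing measures are confined to $B_R(0)$, as in \cite[Theorem 5]{BFK}.
\end{remark}

\begin{remark}
Part (i) needs some lower bound on $\Delta$. In the Bargmann space, let $f=K_t-K_{-t}$ with $0<t<1$. The Schwarz lemma for the odd part of $\psi e^Q$ gives $|\langle\psi,f\rangle|\le2te^{(1-t^2)/2}\norm\psi_\infty$ for all $\psi\in\calH$. Hence $\norm f_\calA<2$, and no measurement recovers $\delta_t-\delta_{-t}$.
\end{remark}

\subsection{Stability and Robustness}

Noise and imperfect sparsity require no further measurements. The deduction from Proposition~\ref{prop:cert} follows the pattern of \cite{CFG2,TBR}. Put $\Gamma_N=\max\{\norm\psi:\psi\in V_N,\ \norm\psi_\infty\le1\}$.

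\begin{theorem}\label{th:stab}
Under the assumptions of Theorem~\ref{th:main}(i), let $f=K*(\mu_0+\mu_c)$, where $\mu_c$ is any finite complex measure. Let $\norm{b-Mf}\le\delta$, and let $f_*$ solve
\[
\min\norm g_\calA\st\norm{b-Mg}\le\delta .
\]
Then, with $C$ depending only on $\calH$ and $\varepsilon$,
\[
\norm{f_*-f}\le C\Delta^3\big(\norm{\mu_c}_{TV}+\Gamma_N\delta\big).
\]
In the Bargmann space, $\Gamma_N\le2\sqrt N$.
\end{theorem}
\begin{proof}
Let $\mu_*$ be an atomic decomposition of $f_*$, and put $\nu=\mu_*-\mu_0-\mu_c$. For $\psi\in V_N$ we have
\begin{equation}\label{eq:tube}
\Big|\int\bar\psi\,d\nu\Big|=|\langle f_*-f,\psi\rangle|\le2\Gamma_N\delta\norm\psi_\infty .
\end{equation}
For the certificate of Proposition~\ref{prop:cert}, this gives
\[
\norm{\mu_0}_{TV}\le\norm{\mu_*}_{TV}-c\Delta^{-2}\int d^2\,d|\mu_*|+\norm{\mu_c}_{TV}+2\Gamma_N\delta .
\]
Since $\norm{\mu_*}_{TV}\le\norm{\mu_0}_{TV}+\norm{\mu_c}_{TV}$ and $d$ vanishes on the support of $\mu_0$, we obtain
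\begin{equation}\label{eq:loc}
\int d^2\,d|\nu|\le C\Delta^2\big(\norm{\mu_c}_{TV}+\Gamma_N\delta\big).
\end{equation}

Let $g=Fe^{-Q}\in\calH$ have norm $1$, so that $|F|_Q\le1$. By Lemma~\ref{lem:jet} and Proposition~\ref{prop:cert}, there is $\psi=pe^{-Q}\in V_N$ with $\norm\psi_\infty\le C\Delta$ such that $p$ and $F$ have the same jets at all $w_j$. Lemma~\ref{lem:jet} then gives $|g-\psi|\le C\Delta d^2$ on $\C$. Therefore
\[
|\langle f_*-f,g\rangle|\le\Big|\int\bar\psi\,d\nu\Big|+C\Delta\int d^2\,d|\nu| ,
\]
and the error bound follows from \eqref{eq:tube} and \eqref{eq:loc}.

In the Bargmann space, $|z|^2$ has mean $n+1$ under the probability density $|M_n|^2/\pi$. For $n<N$, at least half of this mass lies in $|z|^2\le2N$, by Markov's inequality. The $M_n$ are orthogonal on this disc. Hence $\frac12\norm\psi^2\le2N\norm\psi_\infty^2$ for $\psi\in V_N$.
\end{proof}

\section{Application to Gaussian Window Radar}\label{sec:appl}

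We return to the model of \cite[Section 4.2]{BFK}. After a change of time scale, the pulse is $g(t)=2^{1/4}e^{-\pi t^2}$. Targets with delays $\tau_j$ and Doppler shifts $\xi_j$ produce the echo
\[
r(t)=\sum_{j=1}^sa_je^{2\pi i\xi_jt}g(t-\tau_j).
\]
The receiver records $\langle r,h_n\rangle$ for $0\le n<N$, where the $h_n$ are the Hermite functions with $h_0=g$. It then looks for the measure of least total variation on the time-frequency plane that explains these numbers.

\begin{theorem}
Let $N(\rho,\delta)$ be the least $N$ for which this procedure identifies every scene whose targets lie in the disc $\tau^2+\xi^2\le\rho^2$ at mutual distances at least $\delta$. As $\delta\to\infty$ and $\rho/\delta\to\infty$,
\[
N(\rho,\delta)=\pi\rho^2+(1+o(1))\frac{2\pi\rho}\delta .
\]
\end{theorem}
\begin{proof}
The Bargmann transform \cite[Section 3.4]{Gro}, rescaled by $\sqrt\pi$, is a unitary map from $L^2(\R)$ onto the Bargmann space. It sends $h_n$ to $M_n$. It sends $e^{2\pi i\xi t}g(t-\tau)$ to $K_w$ with $w=\sqrt\pi(\tau-i\xi)$, up to a continuous unimodular factor. This factor does not affect total variation. Apply Theorem~\ref{th:main} with $R=\sqrt\pi\rho$ and $\Delta=\sqrt\pi\delta$. Then $A(R)=\pi\rho^2$ and $L=(1+o(1))2\pi\rho/\delta\to\infty$.
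\end{proof}

The receiver therefore needs as many coefficients as the area of the search region, plus its perimeter divided by the target separation.

\end{document}
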